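# Instance-Optimal Algorithms for Regularized Least Squares in Non-Euclidean Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal rates of non-Euclidean composite minimization are governed by uniform convexity. The lower bounds behind these rates, however, do not apply to the regression problems that motivate the model. We show that the first-order oracle complexity of least squares over a norm ball is determined, for each design matrix, by a non-Euclidean analogue of its singular values. One deterministic method, which does not know the matrix and allows any convex regularizer, nearly matches a lower bound for randomized methods. This holds for all $\ell_p$ norms and in every space with unconditional martingale differences (UMD).

As consequences, the optimal rate over $\ell_q$ balls with $q>2$ is $T^{-2}$ instead of $T^{-1-2/q}$, and the optimal rate for the Lasso with normalized columns is $T^{-3}$ instead of $T^{-2}$, up to logarithms. We also obtain the exact rate for all $\ell_p/\ell_q$ pairs with $1<p<\infty$ and $p\le q$, and the complexity of stochastic generalized ridge regression. Finally, we prove that, for deterministic methods, uniform convexity cannot replace the UMD property.

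## 1. Introduction

Many estimators in statistics are solutions of a composite problem

$$\min_{x\in\mathcal X}\ \Psi(x):=F(x)+H(x). \tag{1}$$

The convex set $\mathcal X\subseteq\mathbb R^d$ and the convex regularizer $H$ are known, and the loss $F$ is accessed through exact or stochastic gradients. The basic example is least squares,

$$F(x)=\tfrac12|Bx-b|^2, \tag{2}$$

where $|\cdot|$ is the Euclidean norm. Taking $\mathcal X$ to be an $\ell_1$ ball gives the Lasso. Taking $H=\mu\|x\|_q^q$ gives generalized ridge regression.

Motivated by the second model, d'Aspremont, Guzmán and Lezane [1], building on Diakonikolas and Guzmán [2], found the complexity of (1) for smooth $F$ and uniformly convex $H$. Their deterministic cost corresponds to the rate $LR^2/T^{1+2/q}$ after $T$ queries, for $L$-smooth functions on an $\ell_q$ ball of radius $R$. This rate is optimal for general smooth convex functions [3].

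In Euclidean space, the hard functions can be chosen quadratic [4]. For $q>2$ they are smoothed maxima of affine functions, so they say nothing about (2). Euclidean least squares also has a finer theory, because conjugate gradients adapts to the whole spectrum of $B$ [5]. We ask for the true complexity of (1)–(2) in a general norm, and for a method that attains it on every design.

### 1.1. Contributions

Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with dual norm $\|\cdot\|_*$. For $B\in\mathbb R^{m\times d}$, define the *widths*

$$w_k:=\max_{E\subseteq\mathbb R^m,\ \dim E=k}\ \ \min_{h\in E,\ |h|=1}\|B^\top h\|_*,$$

with $w_k=0$ for $k>m$. These are the Bernstein numbers of $B^\top$. They are nonincreasing, and $w_1^2$ is the smoothness constant of (2). For the Euclidean norm they are the singular values of $B$. Given a radius $R$ and an accuracy $\varepsilon$, put

$$n(\varepsilon):=\max\big(\{0\}\cup\{k\ge1:\ Rw_k\ge k\sqrt\varepsilon\}\big).$$

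Our main result is that $n(\varepsilon)$ is essentially the complexity of least squares over the ball of radius $R$. Table 1 lists some consequences.

| Feasible ball | Smoothness norm | Smooth convex $F$ [3, 6, 8] | Quadratic $F$ (this paper) |
|---|---|---|---|
| $\ell_1$ | $\ell_1$ | $T^{-2}$ | $T^{-3}$ |
| $\ell_q$, $2\le q<\infty$ | $\ell_q$ | $T^{-1-2/q}$ | $T^{-2}$ |
| $\ell_p$, $1<p<\infty$ | $\ell_q$, $q\ge\max\{p,2\}$ | $T^{-1-2/p}$ | $T^{-2-2/p+2/q}$ |
| $\ell_p$, $1<p\le2$ | $\ell_q$, $p\le q\le2$ | $T^{-2-2/p+2/q}$ | $T^{-3+q^*/p^*}$ |

*Table 1. Optimal error in high dimension, in units of $LR^2$, where $p^*=p/(p-1)$. The third column and the first row hide logarithmic factors. The other entries are tight up to constants depending on $p,q$.*

**Upper Bounds.** Our first algorithm makes $O\big((\beta+\log(2+LR^2/\varepsilon))(n(\varepsilon)+1)\big)$ queries (Theorem 3.1). It accepts any convex $H$ and any compact convex subset of the ball, and it needs no information about $B$. The constant $\beta$ depends only on the norm. It is independent of the dimension in every UMD space, and it is $O(\log d)$ for $\ell_1$ and $\ell_\infty$. Under a power-law bound on the widths, the logarithm of the accuracy disappears.

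Our second algorithm accepts stochastic gradients and generalized linear losses. Let $H$ be $(\mu,q)$-uniformly convex in $\ell_q$ with $q>2$, and let $Q=(L/\varepsilon)(\varepsilon/\mu)^{2/q}$. The algorithm lowers the deterministic cost of [1] from $Q^{q/(q+2)}$ to $Q^{1/2}$ and keeps the optimal stochastic cost (Corollary 3.5).

Both algorithms replace the Bregman proximal step by a rule that controls a Gaussian average of the increments of the iterates. This one quantity bounds the movement of the iterates as seen by every matrix $B$ at once.

**Lower Bounds.** For every norm and every $B$, randomized methods need $\Omega(n(\varepsilon))$ queries on the quadratics whose Hessian is at most $B^\top B$, even if $B$ is given to them (Theorem 4.1). This is the sense in which our method is instance-optimal.

Some assumption on the norm is necessary. We construct norms, in dimension polynomial in $T$, that are as uniformly convex as $\ell_q$ but in which deterministic methods cannot beat $T^{-1-2/q}$ on least squares (Theorem 4.4).

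**Scope.** We count oracle calls only. For $\ell_p$ norms, each iteration solves explicitly given convex programs. For a general UMD norm, we prove that the proximal rule exists but do not construct it. Instance optimality is proved for exact gradients.

### 1.2. Related Work

The role of uniform convexity in acceleration is studied in [1, 2, 3, 10]. Guzmán [6] asked for the optimal rates when the ball and the smoothness norm differ. This question was recently answered for general convex functions [7, 8, 9], using level methods [11] whose centers move little. Algorithm 1 borrows that architecture. In those works, movement is measured in a norm known in advance. We must control it in the unknown seminorm $|B\cdot|$.

Three earlier results are closest to Table 1.

- Ouyang [12] proved the rate $T^{-3}$ for quadratics on the $\ell_1$ ball, with $L$ the largest eigenvalue of $B^\top B$. In our bound $L$ is the largest diagonal entry, which can be $d$ times smaller. For that constant, the classical rate is $\log d/T^2$ [13].
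- Karmarkar, O'Carroll and Sidford [14] solve $\ell_2$–$\ell_1$ matrix games with $\widetilde O(\varepsilon^{-2/3})$ products by $B$ and $B^\top$. This gives the exponent of the first row when the optimal residual is zero.
- Accelerated AdaGrad methods [15], combined with Grothendieck's inequality, give the exponent 2 on the cube up to logarithms. Our explicit rule for $p>2$ uses diagonal weights in the same spirit.

Foster, Rakhlin and Sridharan [16] introduced the UMD property into online learning, and the minimax argument in Lemma 2.3 follows the method of [17]. Lemma 2.4 rests on a pathwise square-function inequality, in the spirit of [18]. Comparing Gram–Schmidt residuals with widths through a determinant is familiar from greedy reduced-basis methods [19]. Our randomized lower bound uses the Wishart conditioning argument of [20].

## 2. Preliminaries

Throughout, $\mathbb B$ is the unit ball of $\|\cdot\|$, the set $\mathcal X$ is compact and convex, and $H:\mathcal X\to\mathbb R$ is convex and lower semicontinuous (lsc). We write $x^\star$ for a minimizer of (1) and $\Psi^\star$ for its value. The letters $C,c_0,c_1,\dots$ denote positive absolute constants, and $C$ may change from line to line.

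For $v_1,\dots,v_T\in\mathbb R^d$ and independent standard Gaussians $g_t$, let

$$\gamma(v_1,\dots,v_T):=\Big(\mathbb E\Big\|\sum_t g_tv_t\Big\|^2\Big)^{1/2}.$$

This is a norm on $T$-tuples, and appending a vector does not decrease it. If $|Bx|^2\le L\|x\|^2$ for all $x$, then

$$\sum_t|Bv_t|^2=\mathbb E\Big|B\sum_tg_tv_t\Big|^2\le L\,\gamma(v_1,\dots,v_T)^2. \tag{3}$$

The next lemma gives a related bound for each of the singular values $s_1\ge s_2\ge\cdots$.

**Lemma 2.1.** *Let $Z$ have columns $v_1,\dots,v_N$, and let $\gamma=\gamma(v_1,\dots,v_N)$. If $2k-1\le N$, then $s_{2k-1}(BZ)\le C\gamma w_k/\sqrt k$.*

*Proof.* The theorem of Pajor and Tomczak-Jaegermann [21] gives a subspace $Y\subseteq\mathbb R^d$ of codimension less than $k$ such that $|Z^\top a|\le C\gamma\|a\|_*/\sqrt k$ for all $a\in Y$.

Suppose $s:=s_{2k-1}(BZ)>0$. Then $|Z^\top B^\top h|\ge s|h|$ on a subspace of dimension $2k-1$. The vectors $h$ of this subspace with $B^\top h\in Y$ form a subspace of dimension at least $k$. On it, $s|h|\le C\gamma\|B^\top h\|_*/\sqrt k$. The definition of $w_k$ gives the claim. ∎

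### 2.1. Proximal Rules

**Definition 2.2.** Let $\beta\ge1$, $r>1$ and $z_0\in\mathcal X$. A *$(\beta,r)$-rule* assigns a point $z_t\in\mathcal X$ to each finite sequence $\phi_1,\dots,\phi_t$ of proper lsc convex functions $\mathcal X\to\mathbb R\cup\{+\infty\}$. With $v_t:=z_t-z_{t-1}$, it must satisfy

$$\sum_{t=1}^T\phi_t(z_t)+\gamma(v_1,\dots,v_T)^r\ \le\ \sum_{t=1}^T\phi_t(u)+\beta^r\|u-z_0\|^r \tag{4}$$

for every sequence, every $T$ and every $u\in\mathcal X$. A norm *admits $(\beta,r)$-rules* if there is one for every $\mathcal X$ and $z_0$.

In Euclidean space $\gamma^2=\sum_t|v_t|^2$, and the proximal point method is a $(1,2)$-rule. Bregman steps with a uniformly convex function control $\sum_t\|v_t\|^q$, which for $q>2$ is too weak to be used in (3).

**Lemma 2.3.** *Suppose that every $\mathbb R^d$-valued martingale $M_1,\dots,M_T$ on a finite probability space satisfies*

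$$\mathbb E\,\gamma(M_1,M_2-M_1,\dots,M_T-M_{T-1})^r\le\beta^r\,\mathbb E\|M_T\|^r. \tag{5}$$

*Then the norm admits $(\beta,r)$-rules.*

*Proof.* The maps from finite sequences to $\mathcal X$ form a compact space in the product topology. Call $(\phi_1,\dots,\phi_T;u)$ a *test* if all the values $\phi_t(u)$ are finite. The maps that satisfy (4) on a given test form a closed set. It therefore suffices to satisfy finitely many tests $(\phi^i_1,\dots,\phi^i_{T_i};u_i)$.

Let $J_i$ be the left side of (4) minus the right side, for test $i$. If a sequence $\Phi$ is a prefix of some test, restrict the response to $\Phi$ to the convex hull of those $u_i$ whose test begins with $\Phi$. On the product of these polytopes, each $J_i$ is bounded, convex and lsc. By the minimax theorem, it is enough to find, for each probability vector $\pi$, responses with $\sum_i\pi_iJ_i\le0$. By boundedness we may assume that all $\pi_i$ are positive.

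Draw $i\sim\pi$. Respond to $\Phi$ with the conditional mean of $u_i$ given that test $i$ begins with $\Phi$. Let $\mathcal F_t$ be generated by the sequence $(\phi^i_1,\dots,\phi^i_{\min\{t,T_i\}})$, and let $M_t=\mathbb E[u_i-z_0\mid\mathcal F_t]$. Then $z_t-z_0=M_t$ for $t\le T_i$. Conditional Jensen gives

$$\mathbb E\big[\mathbf 1_{t\le T_i}\,(\phi^i_t(z_t)-\phi_t^i(u_i))\big]\le0 .$$

Applying (5) up to time $\max_iT_i$ gives $\mathbb E\gamma(v_1,\dots,v_{T_i})^r\le\beta^r\mathbb E\|u_i-z_0\|^r$. Adding these inequalities proves the claim. ∎

A Banach space is UMD if changing the signs of martingale differences changes the $L_r$ norm of their sum by at most a constant factor. The property does not depend on $r\in(1,\infty)$. In such spaces, Gaussian and Rademacher sums have comparable moments [22, Chapters 4, 6 and 7]. Hence (5) holds on all finite-dimensional subspaces, with $\beta$ depending only on the ambient space and on $r$. Examples include $L_p$, the Schatten classes $S_p$ and the mixed norms $\ell_p(\ell_q)$, for exponents in $(1,\infty)$, together with their subspaces and quotients.

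For $\ell_p$ norms there is an explicit rule. Translate so that $z_0=0$. Let $S_{t,i}=(\sum_{j\le t}v_{j,i}^2)^{1/2}$, with $S_{0,i}=S_{-1,i}=0$. For $t\ge0$ define

$$\psi_t(z)=\begin{cases}\displaystyle\sum_i\Big[\frac{11}{p-1}|z_i|^p-(z_i^2+S_{t-1,i}^2)^{p/2}\Big],&1<p\le2,\\[3mm] \displaystyle e\,p^{1+p/2}\sum_i\Big[(8p)^{p/2-1}|z_i|^p+S_{t-1,i}^{p-2}z_i^2\Big],&2<p<\infty,\end{cases}$$

and set

$$z_t=\arg\min_{z\in\mathcal X}\big\{\phi_t(z)+\psi_t(z)-\langle\nabla\psi_{t-1}(z_{t-1}),z\rangle\big\}. \tag{6}$$

**Lemma 2.4.** *The functions $\psi_t$ are strictly convex, and (6) is a $(\beta,p)$-rule for $\|\cdot\|_p$. One can take $\beta=11/(p-1)$ for $p\le2$ and $\beta=3p$ for $p>2$.*

The proof is in Appendix A. If two norms are within a factor $\kappa$ of each other, rescaling the $\phi_t$ turns a $(\beta,r)$-rule for one into a $(\kappa\beta,r)$-rule for the other. Taking $p^*$ or $p$ equal to $\max\{2,\log d\}$ therefore gives explicit rules for $\ell_1$ and $\ell_\infty$, with $\beta=O(\log 2d)$.

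### 2.2. The Oracle Models

An algorithm knows $\mathcal X$, $H$ and the norm. In the *exact model*,

$$F(x)=\tfrac12|Bx|^2+\langle c,x\rangle$$

with unknown $B$ and $c$, and a query at $x$ returns $F(x)$ and $\nabla F(x)$. Up to an additive constant, this covers every convex quadratic. Our algorithms query only points of $\mathcal X$, while our lower bounds allow queries anywhere.

In the *stochastic model*, we fix $2\le q<\infty$ and make two assumptions.

**Assumption 1.** $F$ is convex and differentiable. There are a known $L>0$ and an unknown matrix $B$ such that $|Bx|^2\le L\|x\|^2$ for all $x$, and

$$F(x)\le F(y)+\langle\nabla F(y),x-y\rangle+\tfrac12|B(x-y)|^2\qquad(x,y\in\mathcal X).$$

Every $L$-smooth convex quadratic satisfies this. So does a generalized linear loss $\mathbb E\,\varphi(\langle a,x\rangle,b)$ with $0\le\partial_1^2\varphi\le1$, where $B^\top B=\mathbb E\,aa^\top$.

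**Assumption 2.** A query at $x$ returns $\nabla F(x)+\xi$. Conditionally on the past, $\mathbb E\xi=0$ and $\mathbb E\|\xi\|_*^{q^*}\le\sigma^{q^*}$.

This is the noise model of [1]. The rule of Lemma 2.3 need not be measurable, so with that rule we first round the oracle answers to a fine lattice, randomly and without bias. The iterates then take countably many values, and $\sigma$ grows by an arbitrarily small amount.

## 3. Algorithms

### 3.1. A Level Method for Exact Gradients

Translate so that $0\in\mathcal X\subseteq R\mathbb B$. A query at $0$ reveals $c$. If $V$ is the span of the queried points, then $B^\top Bv$ is known for every $v\in V$. We can therefore compute the convex model

$$F_V(x):=\langle c,x\rangle+\max_{v\in V}\big\{\langle B^\top Bv,x\rangle-\tfrac12|Bv|^2\big\}.$$

Completing the square gives

$$F(x)=F_V(x)+\tfrac12\operatorname{dist}(Bx,BV)^2, \tag{7}$$

where the distance is Euclidean. Thus $F_V\le F$, with equality on $V$, and $F_V$ increases with $V$.

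**Algorithm 1.** *Input:* an accuracy $\varepsilon$, and a rule with $z_0=0$.

1. Query $0$. Let $y$ minimize $\langle c,\cdot\rangle+H$ over $\mathcal X$, and let $\ell$ be the minimum value. Query $y$ and set $V=\operatorname{span}\{y\}$.
2. While $\Psi(y)-\ell>\varepsilon$, run a *phase*. Fix $\Delta=\Psi(y)-\ell$ and $\lambda=\ell+\Delta/2$, restart the rule, and repeat for $t=1,2,\dots$:
   - (a) Let $K_t=\{x\in\mathcal X:F_V(x)+H(x)\le\lambda\}$. If $K_t$ is empty, set $\ell\leftarrow\lambda$ and end the phase.
   - (b) Give the rule the function equal to $0$ on $K_t$ and $+\infty$ elsewhere. Query its response $z_t$, and set $V\leftarrow V+\mathbb Rz_t$.
   - (c) Replace $y$ by a minimizer of $\Psi$ on $[y,z_t]$. If $\Psi(y)\le\lambda+\Delta/4$, end the phase.
3. Output $y$.

Step (c) needs no query, because the segment lies in $V$.

**Theorem 3.1.** *Run Algorithm 1 with a $(\beta,r)$-rule, and put $L=w_1^2$. It returns a point with $\Psi(y)-\Psi^\star\le\varepsilon$ after at most*

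$$C\big(\beta+\log(2+LR^2/\varepsilon)\big)\,\big(n(\varepsilon)+1\big) \tag{8}$$

*queries. If $w_k\le Wk^{-a}$ for all $k$, where $a\ge0$, then the number of queries is also at most*

$$C_a\Big(1+\big(\beta RW/\sqrt\varepsilon\big)^{1/(1+a)}\Big). \tag{9}$$

*Proof.* Since $F_V\le F$, we always have $\ell\le\Psi^\star$, so the output is $\varepsilon$-optimal. The initial gap $\Psi(y)-\ell$ equals $\frac12|By|^2\le LR^2/2$, and each phase multiplies the gap by at most $3/4$. Hence there are $J\le C\log(2+LR^2/\varepsilon)$ phases. Their gaps $\Delta_j$ exceed $\varepsilon$ and decrease geometrically, so

$$\sum_j\Delta_j^{-1/3}\le11\,\varepsilon^{-1/3}. \tag{10}$$

Within a phase, the sets $K_t$ are nested. Applying (4) with $u\in K_t$ shows that

$$z_t\in K_t\qquad\text{and}\qquad\gamma(v_1,\dots,v_t)\le\beta R. \tag{11}$$

Call a step *slow* if it reaches (c) without ending the phase. Let $N_j$ be the number of slow steps in phase $j$, and let $N=\sum_jN_j$. The algorithm makes at most $2+J+N$ queries. We may assume $N\ge1$.

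*Step 1: slow steps have large residuals.* Let $y$ and $V$ be as at the start of step $t$. Put $\rho_t=\operatorname{dist}(Bz_t,BV)$ and $\delta=\Psi(y)-\lambda\in(\Delta/4,\Delta/2]$. We have $y\in V$ and $z_t\in K_t$. By (7) and the convexity of $F_V+H$,

$$\Psi\big((1-\theta)y+\theta z_t\big)-\lambda\le(1-\theta)\delta+\tfrac12\theta^2\rho_t^2\qquad(0\le\theta\le1).$$

If $\rho_t^2\le\delta$, the choice $\theta=1$ ends the phase. So a slow step has $\rho_t^2>\delta$. In particular it increases $\dim V$, and $N$ is finite.

Taking $\theta=\delta/\rho_t^2$ shows that a slow step decreases $\Psi(y)$ by at least $\Delta^2/(32\rho_t^2)$. The slow steps of a phase decrease it by less than $\Delta/4$ in total. Hence $\sum_t\rho_t^{-2}\le8/\Delta$ over these steps, and the AM–GM inequality gives

$$\prod_{t\text{ slow in phase }j}\rho_t^2\ \ge\ (N_j\Delta_j/8)^{N_j}. \tag{12}$$

*Step 2: the residuals force a large determinant.* Ignore the phases with $N_j=0$, and put $\pi_j=N_j/N$. Form a matrix $Z$ with one column $\pi_jv_t$ for each slow step $t$ of each phase $j$, in chronological order. By (11) and the triangle inequality, its columns satisfy $\gamma\le\beta R$.

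At the start of step $t$, the point $z_{t-1}$ and all earlier columns belong to $V$. The corresponding column of $BZ$ is therefore at distance at least $\pi_j\rho_t$ from the span of the earlier ones. The product of these distances equals the product of the singular values of $BZ$. By (12),

$$\Big(\prod_{i\le N}s_i(BZ)^2\Big)^{1/N}\ge\frac N8\prod_j(\pi_j^3\Delta_j)^{\pi_j}\ge\frac N8\Big(\sum_j\Delta_j^{-1/3}\Big)^{-3}\ge\frac{N\varepsilon}{8\cdot11^3}.$$

The second inequality is weighted AM–GM for the numbers $\Delta_j^{-1/3}/\pi_j$. The third is (10).

*Step 3: the widths bound the determinant.* Lemma 2.1 gives $s_i(BZ)\le C\beta Rw_{\lceil i/2\rceil}/\sqrt i$. Using $N!\ge(N/e)^N$, we conclude that

$$N\sqrt\varepsilon\ \le\ C\beta R\,\Big(\prod_{i\le N}w_{\lceil i/2\rceil}\Big)^{1/N}. \tag{13}$$

Write $n=n(\varepsilon)$ and $\Lambda=2+Rw_1/\sqrt\varepsilon$. For $k>n$ we have $Rw_k\le Rw_{n+1}<(n+1)\sqrt\varepsilon$. For $k\le n$ we have $Rw_k\le\Lambda(n+1)\sqrt\varepsilon$. So (13) gives $N\le C\beta(n+1)\Lambda^{2n/N}$. Either $N\le2n\log\Lambda$, or $N\le eC\beta(n+1)$. This proves (8).

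If $w_k\le Wk^{-a}$, then (13) gives $N^{1+a}\le C(2e)^a\beta RW/\sqrt\varepsilon$. Since $L\le W^2$, the number $J$ is also bounded by (9). ∎

To obtain Table 1, we estimate the widths.

**Lemma 3.2.** *Suppose that $|Bx|\le\|x\|_q$ for all $x$, and compute the widths for the norm $\|\cdot\|_p$.*

*(a) If $1<p<\infty$ and $p\le q\le\infty$, then $w_k\le C_pk^{-a}$, where $a=\max\{1,q^*/2\}\,(1/p-1/q)$.*

*(b) If $p=q=1$, then $w_k\le C\sqrt{\log(2d)/k}$.*

*Proof.* Let $E$ attain $w_k>0$. For $h\in E$ we have $w_k|h|\le\|B^\top h\|_{p^*}$ and $\|B^\top h\|_{q^*}\le|h|$. Note that $p^*\ge q^*$.

Suppose first that $q\ge2$. The space $B^\top E$ has dimension $k$. An extreme point $y$ of its intersection with $[-1,1]^d$ therefore has at least $k$ coordinates of modulus one. Then $s:=\|y\|_{q^*}^{q^*}\ge k$ and $\|y\|_{p^*}^{p^*}\le s$. Hence $w_k\le\|y\|_{p^*}/\|y\|_{q^*}\le s^{1/p^*-1/q^*}\le k^{-a}$.

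For the other cases, let $g$ be a standard Gaussian vector in $E$. The coordinate $(B^\top g)_i$ has standard deviation $\varsigma_i\le|Be_i|\le1$. Let $m_s$ be the $s$-th absolute moment of a standard Gaussian, so that $k^{s/2}\le\mathbb E|g|^s\le m_sk^{s/2}$ for $s\ge2$. If $1<p\le q<2$, then

$$w_k^{p^*}k^{p^*/2}\le m_{p^*}\sum_i\varsigma_i^{p^*}\le m_{p^*}\sum_i\varsigma_i^{q^*}=\frac{m_{p^*}}{m_{q^*}}\mathbb E\|B^\top g\|_{q^*}^{q^*}\le m_{p^*}k^{q^*/2}.$$

This proves (a), since $a=(1-q^*/p^*)/2$ in this range. For (b), use $w_k\mathbb E|g|\le\mathbb E\|B^\top g\|_\infty\le\sqrt{2\log(2d)}$. ∎

Combining (9) with Lemmas 2.4 and 3.2 gives the following.

**Corollary 3.3.** *Let $F$ be a convex quadratic that is $L$-smooth in $\ell_q$, and let $\mathcal X$ lie in an $\ell_p$ ball of radius $R$.*

*(a) If $1<p<\infty$ and $p\le q\le\infty$, then $O_{p,q}\big(1+(LR^2/\varepsilon)^{1/\alpha}\big)$ queries suffice, where $\alpha=2+\max\{2,q^*\}(1/p-1/q)$.*

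*(b) If $p=q=1$, then $O\big(1+\log(2d)\,(LR^2/\varepsilon)^{1/3}\big)$ queries suffice. Here one can take $L=\max_i|Be_i|^2$.*

Part (b) covers both the Lasso and convex quadratic programming over the simplex.

### 3.2. An Accelerated Method for Stochastic Gradients

With noise, $F_V$ cannot be computed. We use instead the accelerated scheme of [1, 23], with its proximal step replaced by a rule.

**Algorithm 2.** *Input:* a point $x_0=z_0\in\mathcal X$, a rule, $\eta>0$ and $T$. Put $A_t=t(t+1)/2$. For $t=1,\dots,T$:

1. Query $y_t=(A_{t-1}x_{t-1}+tz_{t-1})/A_t$, and receive $G_t=\nabla F(y_t)+\xi_t$.
2. Give the rule $\phi_t=\frac t\eta\big(\langle G_t,\cdot\rangle+H\big)$, and receive $z_t$.
3. Set $x_t=(A_{t-1}x_{t-1}+tz_t)/A_t$.

Let $\tau$ be the cotype-$q$ constant of the norm, that is, the least number with $(\sum_t\|v_t\|^q)^{1/q}\le\tau\gamma(v_1,\dots,v_T)$ for all tuples. It equals $1$ for $\ell_q$, by Minkowski's inequality.

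**Theorem 3.4.** *Under Assumptions 1 and 2, run Algorithm 2 with a $(\beta,q)$-rule. Suppose that $\mathbb E\|x_0-x^\star\|^q\le R^q$. Put*

$$\nu=\tau\sigma T^{2-1/q},\qquad M=L(\beta R)^2+\nu\beta R,\qquad\eta=M/(\beta R)^q.$$

*Then*

$$\mathbb E\Psi(x_T)-\Psi^\star\le\frac{4\beta^2LR^2}{T^2}+\frac{4\beta\tau\sigma R}{T^{1/q}}.$$

*Proof.* We have $x_t-y_t=tv_t/A_t$ and $t^2/(2A_t)\le1$. Assumption 1 and the convexity of $F$ and $H$ give

$$A_t\Psi(x_t)\le A_{t-1}\Psi(x_{t-1})+t\big[F(y_t)+\langle\nabla F(y_t),z_t-y_t\rangle+H(z_t)\big]+|Bv_t|^2 .$$

The bracket is at most $\Psi^\star+\langle\nabla F(y_t),z_t-x^\star\rangle+H(z_t)-H(x^\star)$. Sum over $t$ and apply (3) and (4). Writing $\gamma=\gamma(v_1,\dots,v_T)$, we obtain

$$A_T(\Psi(x_T)-\Psi^\star)\le\eta\beta^q\|x_0-x^\star\|^q-\eta\gamma^q+L\gamma^2-\sum_tt\langle\xi_t,z_{t-1}-x^\star\rangle-\sum_tt\langle\xi_t,v_t\rangle .$$

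The first sum has mean zero. Let $\Gamma=(\mathbb E\gamma^q)^{1/q}$, which is finite because $\mathcal X$ is bounded. By Hölder's inequality, the mean of the second sum has absolute value at most $\sigma(\sum_tt^{q^*})^{1/q^*}\tau\Gamma\le\nu\Gamma$. Thus

$$A_T(\mathbb E\Psi(x_T)-\Psi^\star)\le M-\eta\Gamma^q+L\Gamma^2+\nu\Gamma .$$

If $\Gamma\le\beta R$, then $L\Gamma^2+\nu\Gamma\le M$. Otherwise $L\Gamma^2+\nu\Gamma\le M(\Gamma/(\beta R))^q=\eta\Gamma^q$. In both cases the right side is at most $2M$. Finally, $A_T\ge T^2/2$. ∎

**Restarting.** If $H$ is $(\mu,q)$-uniformly convex, then $\Psi(x)-\Psi^\star\ge\frac\mu q\|x-x^\star\|^q$ on $\mathcal X$. This growth is all that we use.

**Corollary 3.5.** *In the setting of Theorem 3.4, let $q>2$, let $H$ be $(\mu,q)$-uniformly convex, and suppose $\Psi(x_0)-\Psi^\star\le\Delta_0$. Restarts of Algorithm 2 reach expected error $\varepsilon$ within*

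$$O_{q,\beta,\tau}\left(\log\Big(2+\frac{\Delta_0}\varepsilon\Big)+\sqrt{\frac L\varepsilon}\Big(\frac\varepsilon\mu\Big)^{1/q}+\frac\sigma\mu\Big(\frac\sigma\varepsilon\Big)^{q-1}\right) \tag{14}$$

*queries.*

*Proof.* If the expected gap is at most $\Delta$, Theorem 3.4 applies with $R^q=q\Delta/\mu$. Running

$$T=\big\lceil\max\{4\beta R\sqrt{L/\Delta},\ (16\beta\tau\sigma R/\Delta)^q\}\big\rceil$$

steps lowers the expected gap to at most $\Delta/2$. The two terms are proportional to $\Delta^{1/q-1/2}$ and $\Delta^{1-q}$. Their sums over the values $\Delta=2^{-j}\Delta_0>\varepsilon$ are geometric, and give (14). ∎

## 4. Lower Complexity Bounds

### 4.1. A Lower Bound for Every Design

**Theorem 4.1.** *Fix any norm, any matrix $B$, and $R,\varepsilon>0$. Let $\mathcal X=R\mathbb B$ and $H=0$. Suppose that a randomized algorithm makes at most $T$ queries and is $\varepsilon$-optimal with probability at least $2/3$ on every convex quadratic with Hessian $\preceq B^\top B$. Then $T\ge c_0\,n(\varepsilon)-2$.*

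We reduce this to a Euclidean statement. The reduction needs the dimension in that statement to be linear in $T$.

**Lemma 4.2.** *Let $k\ge601(T+1)$ and $D>0$. For every randomized algorithm with $T$ queries, there is a quadratic $f$ on $\mathbb R^k$ with $0\prec\nabla^2f\preceq I$ and a minimizer of Euclidean norm at most $D$, such that the output $\hat y\in\mathbb R^k$ satisfies $f(\hat y)-\min f\ge c_1D^2/k^2$ with probability at least $0.6$.*

*Proof.* Let $W=G^\top G$, where $G$ is a $(k+2)\times k$ standard Gaussian matrix. Let $f(y)=\frac12y^\top Wy-y_1$. Condition on the seed of the algorithm and count its output as one more query. We may assume that the $T+1$ queries are orthonormal and that a query $y$ returns $Wy$. The output lies in their span.

Let $V_t$ be the span of the first $t$ queries. Eliminating the component in $V_t$ gives

$$\max_{y'\in V_t}\{-2f(y'+y)\}=\Gamma_t+2\langle b_t,y\rangle-y^\top W_ty\qquad(y\in V_t^\perp).$$

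Here $W_t$ is the Schur complement of $W$ on $V_t^\perp$. The number $\Gamma_t\ge0$ and the vector $b_t\in V_t^\perp$ are determined by the answers so far. Initially $\Gamma_0=0$ and $|b_0|=1$.

We show by induction that, given the answers, $W_t$ is a standard Wishart matrix with $k+2-t$ degrees of freedom. By rotation invariance, we can take the next query as the first basis vector of $V_t^\perp$. The new information is then the first column of $W_t$. By the Bartlett decomposition, this column is $(a,\sqrt a\,h)$, where $a\sim\chi^2_{k+2-t}$ and $h\sim N(0,I_{k-t-1})$. Moreover $a$, $h$ and the next Schur complement are independent, and the latter has the required law. This completes the induction.

Write $b_t=(b',b'')$ in the same basis, with $b'$ a scalar. Then

$$\Gamma_{t+1}=\Gamma_t+b'^2/a,\qquad b_{t+1}=b''-b'h/\sqrt a .$$

Since $\mathbb E[1/a]=1/(k-t)$ and $\mathbb E|h|^2=k-t-1$, we have $\mathbb E|b_{t+1}|^2\le\mathbb E|b_t|^2\le1$. Therefore

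$$\mathbb E\Gamma_{T+1}\le\frac{T+1}{k-T}\le\frac1{600}.$$

Each $1/(W^{-1})_{ii}$ has law $\chi_3^2$, so $\mathbb E(W^{-1})_{ii}=1$. Also $\mathbb E\lambda_{\max}(W)=O(k)$. By Markov's inequality, each of the following four events fails with probability at most $0.1$:

- $\Gamma_{T+1}\le1/60$;
- $(W^{-1})_{11}\ge1/30$;
- $(W^{-1})_{11}\le20$ and $\operatorname{tr}W^{-1}\le20k$;
- $W\preceq CkI$.

On their intersection,

$$f(\hat y)-\min f\ge\tfrac12\big((W^{-1})_{11}-\Gamma_{T+1}\big)\ge\tfrac1{120},\qquad|W^{-1}e_1|^2\le(W^{-1})_{11}\operatorname{tr}W^{-1}\le400k .$$

Now give the algorithm the rescaled function $y\mapsto\frac{D^2}{400Ck^2}f(20\sqrt k\,y/D)$. With probability at least $0.6$, this function is admissible and the error is at least $c_1D^2/k^2$. Averaging over $W$ yields a fixed admissible instance. ∎

*Proof of Theorem 4.1.* Let $n=n(\varepsilon)$ and $k=\lfloor c_2n\rfloor$, where $c_2=\min\{1,\sqrt{c_1/2}\}$. Take $c_0=c_2/601$. The claim is trivial if $k=0$.

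Otherwise $Rw_k\ge Rw_n\ge D:=n\sqrt\varepsilon$. Let $E$ attain $w_k$, and let $P$ be the orthogonal projection onto $E$. The support function of $PB(R\mathbb B)$ at $h\in E$ equals $R\|B^\top h\|_*\ge D|h|$. So $PB(R\mathbb B)$ contains the Euclidean ball of radius $D$ in $E$.

For $f$ on $E$ as in Lemma 4.2, set $F(x)=f(PBx)$. Its Hessian is at most $B^\top B$, and its minimum over $R\mathbb B$ is $\min f$. One query to $f$ answers a query to $F$. Since $c_1D^2/k^2\ge2\varepsilon$, the lemma forces $601(T+1)>k$. This gives the bound. ∎

The hard instances have the form (2), up to an additive constant, because $\nabla^2f$ is invertible.

**Corollary 4.3.** *The following statements hold for randomized algorithms in sufficiently high dimension, up to additive constants.*

*(a) Corollary 3.3(a) is optimal up to a factor depending on $p,q$.*

*(b) Corollary 3.3(b) is optimal up to a factor $O(\log 2d)$.*

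*(c) In $\ell_q$ with $2<q<\infty$, the last two terms of (14) are necessary, even for quadratic $F$.*

*Proof.* (a) By the theorem of Figiel, Lindenstrauss and Milman [24], for $d=\lceil C_qk^{\max\{1,q^*/2\}}\rceil$ there is a linear map $U:\mathbb R^k\to\mathbb R^d$ with $|h|/2\le\|Uh\|_{q^*}\le|h|$. Take $B=\sqrt L\,U^\top$, so that $|Bx|^2\le L\|x\|_q^2$. By Hölder's inequality, its widths in $\ell_p$ satisfy

$$w_k\ge\tfrac12\sqrt L\,d^{1/q-1/p}=\Omega_{p,q}(\sqrt L\,k^{-a}),$$

with $a$ as in Lemma 3.2. Since $\alpha=2+2a$, we get $n(\varepsilon)\ge k$ when $k$ is a small multiple of $(LR^2/\varepsilon)^{1/\alpha}$. Apply Theorem 4.1, adding zero columns to $B$ in higher dimensions.

(b) For $B=\sqrt L\,I$, coordinate subspaces give $w_k\ge\sqrt{L/k}$ for $k\le d$. Thus $n(\varepsilon)\ge\min\{d,\lfloor(LR^2/\varepsilon)^{1/3}\rfloor\}$.

(c) The function $H=2^{q-2}\mu\|x\|_q^q/q$ is $(\mu,q)$-uniformly convex. Let $\mathcal X$ be the ball $\{H\le\varepsilon\}$, whose radius is of order $(\varepsilon/\mu)^{1/q}$. An output with expected error $\varepsilon$ for $F+H$ has error at most $6\varepsilon$ for $F$ with probability at least $2/3$. Part (a) with $p=q$ now gives the second term of (14). The third term is the lower bound of [1, Section 4.2], whose instances have linear $F$. ∎

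### 4.2. Uniform Convexity Does Not Suffice

**Theorem 4.4.** *Let $2\le q\le\infty$, $T\ge1$ and $k=T+1$. There is a norm on $\mathbb R^d$, with $d=O(k^9\log k)$, that has the following properties.*

*(i) If $q<\infty$, it satisfies Clarkson's inequality*
$$\Big\|\frac{x+y}2\Big\|^q+\Big\|\frac{x-y}2\Big\|^q\le\frac{\|x\|^q+\|y\|^q}2.$$

*(ii) Every deterministic algorithm with $T$ queries has error at least $LR^2/(48k^{1+2/q})$ on some $L$-smooth least squares problem over $R\mathbb B$.*

The proof hides the classical tridiagonal quadratic along a branch of a tree. Part (i) follows Pisier's method of interpolating with a Hilbert space [25].

*Proof.* **The norm.** Let $M=144k^4$ and $\delta=1/M$. Consider the $M$-ary tree of depth $k$. Assign unit vectors $f_\nu\in\mathbb R^d$ to its non-root nodes, with $|\langle f_\nu,f_{\nu'}\rangle|\le\delta$ for $\nu\ne\nu'$. By Hoeffding's inequality, normalized random sign vectors work in dimension $d=O(\delta^{-2}k\log M)$.

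For each branch $\omega$, put $u_\omega=\sum_{\nu\in\omega}f_\nu$, so that $|u_\omega|^2\le2k$. Let $X_0$ be $\mathbb C^d$ with unit ball equal to the absolutely convex hull of the Euclidean unit ball and all the $u_\omega$. Let $X_1$ be Euclidean $\mathbb C^d$. Our norm is the restriction to $\mathbb R^d$ of the complex interpolation norm of $X_\theta=[X_0,X_1]_\theta$, where $\theta=2/q$. For $\theta\in\{0,1\}$ we use the corresponding endpoint.

We need two standard facts [26, Theorems 4.1.2 and 5.1.2]. An operator with norms $M_0,M_1$ at the endpoints has norm at most $M_0^{1-\theta}M_1^\theta$ between the interpolation spaces. Also, $[\ell_\infty^2(X_0),\ell_2^2(X_1)]_\theta=\ell_q^2(X_\theta)$ isometrically.

The map $(x,y)\mapsto(\frac{x+y}2,\frac{x-y}2)$ has norm at most $1$ on $\ell_\infty^2(X_0)$ and norm $2^{-1/2}$ on $\ell_2^2(X_1)$. This proves (i). The first fact also gives $\|u_\omega\|\le R:=(2k)^{1/q}$.

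**The adversary.** Let $x_1,\dots,x_T$ be the queries, and let $x_k$ be the output. Start at the root. On receiving $x_t$, let $P_t$ be the orthogonal projection onto $\operatorname{span}\{x_1,\dots,x_t\}$. The Gram matrix of the children of the current node has operator norm at most $1+M\delta=2$. So some child $\nu_t$ satisfies $|P_tf_{\nu_t}|^2\le2k\delta$. Move to this child and put $a_t=f_{\nu_t}-P_tf_{\nu_t}$.

With $a_0=0$, let $B$ have rows $a_j-a_{j-1}$ for $1\le j\le k$. Let $F(x)=\frac12|Bx-e_1|^2$. Since $a_j\perp x_t$ for $j\ge t$, the entries of $Bx_t-e_1$ after the $t$-th vanish. The answer at $x_t$ therefore depends only on $a_1,\dots,a_t$, and the adversary is consistent.

**Smoothness.** For every branch $\omega$ and every $j$,

$$\big|\langle a_j,u_\omega\rangle-\mathbf 1_{\nu_j\in\omega}\big|\le k\delta+2k\sqrt\delta\le\frac1{4k}. \tag{15}$$

The vector $(\mathbf 1_{\nu_j\in\omega})_j$ has the form $(1,\dots,1,0,\dots,0)$. Hence $|Bu_\omega|\le\sqrt2+1/(2\sqrt k)\le2$.

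The matrix with rows $a_j$ has Euclidean operator norm at most $\sqrt{1+k\delta}+\sqrt{2k^2\delta}\le3/2$. Thus $B$ has norm at most $3$ from each of $X_0$ and $X_1$ into Euclidean space. By interpolation, $F$ is $L$-smooth with $L=9$.

**The error.** For the branch $\omega$ chosen by the adversary, (15) gives $F(u_\omega)\le1/(8k)$. Since $\langle a_k,x_k\rangle=0$, the entries of $Bx_k-e_1$ sum to $-1$, so $F(x_k)\ge1/(2k)$. The error is at least

$$\frac3{8k}\ \ge\ \frac{LR^2}{48\,k^{1+2/q}}.$$

Rescaling gives all other values of $L$ and $R$. ∎

For $q=\infty$, the theorem shows that the Frank–Wolfe rate $LR^2/T$ is optimal for deterministic least squares over general symmetric convex bodies, already in polynomial dimension. For finite $q$, it exhibits a norm that satisfies the same Clarkson inequality as $\ell_q$ and has a different least squares complexity. We do not prove Theorem 4.4 for randomized algorithms.

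## Appendix A. Proof of Lemma 2.4

Strict convexity is clear for $p>2$, and is shown below for $p\le2$. Put $\theta_t=\nabla\psi_t(z_t)$, so that $\theta_0=0$. Optimality in (6) gives

$$\phi_t(z_t)-\phi_t(u)\le\langle\theta_{t-1}-\theta_t,z_t-u\rangle$$

whenever $\phi_t(u)$ is finite. Set $z_{T+1}:=u$. Let $D_t$ be the Bregman divergence $\psi_{t-1}(z_t)-\psi_{t-1}(z_{t-1})-\langle\theta_{t-1},v_t\rangle$. Summation by parts yields

$$\sum_{t=1}^T\big[\phi_t(z_t)-\phi_t(u)\big]\le\sum_{t=1}^{T+1}\langle\theta_{t-1},v_t\rangle=\psi_{T+1}(u)+\sum_{t=1}^{T+1}\big[(\psi_{t-1}-\psi_t)(z_t)-D_t\big]. \tag{16}$$

The right side is a sum over coordinates. We bound one coordinate, drop its index, and put $v_0=0$.

**The case $1<p\le2$.** For $z\ne0$, the second derivative of $(z^2+S^2)^{p/2}$ is at most $p|z|^{p-2}$. Hence $\psi_t''(z)\ge10|z|^{p-2}$. Since $\psi_t$ is continuously differentiable, it is strictly convex.

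Let $m_t=\max\{|z_t|,|z_{t-1}|\}$ and $\zeta_t=v_t^2m_t^{p-2}$, with $\zeta_t=0$ if $v_t=0$. The bound on $\psi_{t-1}''$ gives $D_t\ge5\zeta_t$.

The term $I_t:=(\psi_{t-1}-\psi_t)(z_t)$ vanishes if $v_{t-1}=0$. Otherwise, the inequality $(a+b)^{p/2}-a^{p/2}\le b(a+b)^{p/2-1}$ gives

$$I_t\le v_{t-1}^2\max\{|z_t|,|v_{t-1}|\}^{p-2}.$$

There are two possibilities.

- If this maximum is at least $m_{t-1}/3$, then $I_t\le3\zeta_{t-1}$.
- If it is smaller, then $|z_{t-1}|>2m_{t-1}/3$, so both $|z_t|$ and $|v_{t-1}|$ are less than $|z_{t-1}|/2$. Then $m_t=|z_{t-1}|$ and $\zeta_t\ge m_t^p/4$. Hence $I_t\le|v_{t-1}|^p\le2\zeta_t$.

Therefore $\sum_t(I_t-D_t)\le0$. The coordinate contributes at most $\frac{11}{p-1}|u|^p-S_T^p$ to (16). Now sum over the coordinates, and use $\gamma(v_1,\dots,v_T)\le\|(S_{T,i})_i\|_p$, which follows from Minkowski's inequality. This proves (4).

**The case $p>2$.** Write $K=(8p)^{p/2-1}$ and $\kappa=ep^{1+p/2}$. Here $\psi_{t-1}\le\psi_t$. The Bregman divergence of $|z|^p$ along an increment $v$ is at least $2^{2-p}|v|^p$, so

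$$D_t/\kappa\ge(2p)^{p/2-1}|v_t|^p+S_{t-2}^{p-2}v_t^2 .$$

If $S_t^2\le(1+2/p)S_{t-2}^2$, then $S_t^{p-2}\le eS_{t-2}^{p-2}$. Otherwise $S_t^2\le p(v_t^2+v_{t-1}^2)$. In both cases,

$$S_t^p-S_{t-1}^p\le\frac p2S_t^{p-2}v_t^2\le\frac p2\Big[eS_{t-2}^{p-2}v_t^2+(2p)^{p/2-1}\big(|v_t|^p+|v_{t-1}|^p\big)\Big].$$

Summing over $t\le T$ gives $\sum_tD_t\ge2\kappa S_T^p/(ep)$.

Next, $S_T^{p-2}u^2\le S_T^p/(ep)+K|u|^p$, as one sees by comparing $u^2$ with $S_T^2/(ep)$. The contribution of the coordinate to (16) is thus at most

$$\kappa\Big(2K|u|^p-\frac{S_T^p}{ep}\Big)\le(3p)^p|u|^p-p^{p/2}S_T^p .$$

Finally,

$$\gamma(v_1,\dots,v_T)\le\Big(\mathbb E\Big\|\sum_tg_tv_t\Big\|_p^p\Big)^{1/p}\le\sqrt p\,\|(S_{T,i})_i\|_p .$$

Summing over the coordinates proves (4). ∎
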